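# Near-Exact Barycentric Spanners Require Quadratically Many Optimization Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for bandits and reinforcement learning explore by computing a *barycentric spanner* of a set that they can access only through linear optimization. In dimension $d$, a candidate spanner can be checked with $2d$ optimization calls, while the algorithm of Awerbuch and Kleinberg uses $O(d^2\log(d)/\epsilon)$ calls to find one with coefficients bounded by $1+\epsilon$. We show that this gap is inherent. Every randomized algorithm needs $\Omega(d^2)$ calls at $\epsilon=0.05$, and $\widetilde\Omega(d^2/\epsilon)$ calls for all smaller $\epsilon$ down to $e^{-\Omega(d)}$. In this range the classical algorithm is therefore optimal in both parameters up to logarithmic factors, and exact spanners require exponentially many calls. The proofs rest on *masks*: points that prevent one call from testing many directions at once, yet can never belong to a spanner. For large coefficient bounds $C$, we also improve the classical call count by a factor of order $C/\log C$.

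## 1 Introduction

A learner facing an enormous set of paths, actions or policies often cannot list the set, but can optimize a linear objective over it. Barycentric spanners (Awerbuch and Kleinberg, 2008) turn this ability into exploration. A $C$-spanner of $\mathcal W\subset\mathbb R^d$ consists of $d$ points of $\mathcal W$ that represent every point of $\mathcal W$ with coefficients in $[-C,C]$. Spanners are used in linear and contextual bandits (Dani et al., 2008; Zhu et al., 2022), in control (Plevrakis and Hazan, 2020), and in partially observed reinforcement learning (Golowich et al., 2022).

The VoX algorithm for Low-Rank MDPs (Mhammedi et al., 2023) gives the number of optimization calls a statistical meaning. There, each call is a full run of policy search on fresh episodes, so the call count multiplies the sample complexity. The authors state that their subroutine, RobustSpanner, needs a number of calls nearly linear in $d$, for any fixed $C>1$ (their Section 3.2 and Proposition E.1). What their argument bounds is the number of *exchanges*, and finding one exchange can take $2d$ calls. Their final episode count does charge $\widetilde O(d^2)$ calls per layer, so it is unaffected. The discrepancy nevertheless raises two questions:

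1. Can any algorithm find a spanner with roughly as few calls as it takes to check one?
2. How does the cost grow as $C$ approaches one?

To our knowledge, no superlinear lower bound was known for any $C$.

**Contributions.** We answer both questions for $C\le1.05$ (Table 1). The lower bounds hold against randomized algorithms with unlimited computation and an exact oracle. They imply that no algorithm can have the guarantee stated for RobustSpanner. They do not cover larger constants, such as the value $C=2$ used in VoX, or convex sets; see Section 4.

*Table 1: Optimization calls needed to compute a $C$-spanner.*

| | Range | Calls |
|---|---|---|
| Awerbuch and Kleinberg (2008) | $C>1$ | $O(d+d^2\log d/\log C)$ |
| Theorem 3.1 | $C\le1.05$ | $\Omega(d^2)$ |
| Theorem 3.2 | $1+e^{-cd}\le C\le1.05$ | $\widetilde\Omega(d^2/(C-1))$ |
| Theorem 3.2 | $C=1$ | $2^{\Omega(d)}$ |
| Proposition 3.4 | $1<C\le d^{2/3}$ | $O(d^2\log d/(C-1))$ |

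**Organization.** Section 2 defines the model. Section 3 explains the obstacles to a lower bound, gives the basic construction, and states the results. Section 4 describes what remains open. Complete proofs are in the appendix.

## 2 Problem Setting

### 2.1 Barycentric Spanners

Throughout, $\mathcal W$ is a finite set that spans $\mathbb R^d$.

**Definition 2.1.** Points $b_1,\dots,b_d\in\mathcal W$ form a *$(C,\eta)$-spanner* if every $x\in\mathcal W$ is within Euclidean distance $\eta$ of some $\sum_i\beta_ib_i$ with $\beta\in[-C,C]^d$. A *$C$-spanner* is a $(C,0)$-spanner.

Given a basis, the *dual functional* of $b_i$ is the linear functional $\theta_i$ that equals one on $b_i$ and vanishes on the other basis points. A basis drawn from $\mathcal W$ is a $C$-spanner exactly when

$$\|\theta_i\|_{\mathcal W}:=\max_{x\in\mathcal W}|\theta_i(x)|\le C\quad\text{for all } i. \tag{1}$$

By Cramer's rule, exchanging $b_i$ for $x$ multiplies the *volume* $|\det(b_1,\dots,b_d)|$ by $|\theta_i(x)|$. So (1) says that no single exchange increases the volume by more than a factor $C$.

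### 2.2 The Linear Optimization Model

A call $\mathsf{LinOpt}(\theta)$ returns a point of $\mathcal W$ maximizing $\theta(x)$. Ties are broken by an ordering that is part of the instance. An algorithm makes adaptive calls and then outputs $d$ vectors, which need not be among the answers it has seen.

Let $Q(d,C)$ be the least $q$ such that some randomized algorithm making at most $q$ calls outputs a $C$-spanner with probability at least $1/2$ on every instance. This is the abstract model of Mhammedi et al. (2023) with both of their oracles made exact.

**Additional preliminaries.** We write $[n]=\{1,\dots,n\}$, and $\theta[i]$ for a coordinate of $\theta$. The notation $\widetilde\Omega$ and $\widetilde\Theta$ hides powers of $\log(d/\epsilon)$, where $\epsilon=C-1$.

## 3 Hidden Exchanges: Construction and Main Results

### 3.1 Challenges and Related Work

The classical oracle lower bounds for volume and diameter (Bárány and Füredi, 1987; Brieden et al., 2001) exploit parts of a body that no efficient algorithm can find. This approach cannot work here, because a point that violates (1) is exposed by one of $2d$ known queries. A quadratic bound requires many hidden points, each of which can be found, but only after a search of its own.

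A second difficulty is group testing. An algorithm may query a signed sum of many dual functionals and so detect a violation of any one of them. We can obscure such queries by adding points that score well on them.

The added points create a third difficulty, since the algorithm may use them in its basis. Every approximate local maximum of the volume is an acceptable output, so they must not create any new one.

### 3.2 The Hard Instances

**Slots and the hole.** Take a set $I$ of $d+1$ *slots*, the standard basis $(e_i)_{i\in I}$ of $\mathbb R^I$, and a nonzero vector $\sigma$. We work in the $d$-dimensional quotient $\mathbb R^I/\mathbb R\sigma$. Its linear functionals are the vectors $\theta\in\mathbb R^I$ with $\theta(\sigma)=0$.

A *point of slot $i$* is a vector $\alpha(e_i+q)$ with $\alpha\in[0.9,1]$, $q[i]=0$ and $\|q\|_1\le1/2$. We call $q$ its *tail*. Our instances consist of such points and their negatives. Signs do not affect (1), so we take the members of a spanner to have this form.

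We will show that a spanner takes at most one point from each slot. It therefore leaves exactly one slot empty, which we call the *hole*.

**Public points.** Put $a=0.95$ and fix an integer $s$. Every instance contains the *plain points* $e_i$ and all *masks*

$$a\Big(e_i+\frac1{2s}\sum_{k\in S}\pm e_k\Big),\qquad i\in I,\quad S\subseteq I\setminus\{i\},\quad |S|=s .$$

These points are *public*, meaning that they do not depend on the randomness of the instance. Ties are broken by a fixed ordering in which public points come first.

A query with many large coordinates scores well on a mask, and this prevents group testing. On the other hand, the dual functionals of a spanner turn out to have few large coordinates. They gain almost nothing from the flat tail of a mask, while they lose the factor $a$ on its head. This keeps masks out of every spanner.

**The matching instance.** Let $s=2000$, $n=\lfloor d/3\rfloor$ and $N=d+1-n$. Name the standard basis vectors, and their slots, $v_1,\dots,v_n,w_1,\dots,w_N$. Set

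$$\sigma=\sum_{t}v_t+\frac14\sum_j w_j .$$

Draw a uniformly random injection $\pi:[n]\to[N]$, and add the *hidden points*

$$y_t=a\big(w_{\pi(t)}-\tfrac12v_t\big),\qquad z_t=a\big(v_t+\tfrac12w_{\pi(t)}\big),\qquad t\in[n].$$

To see the mechanism, consider the plain basis with hole $v_t$. Exactly one dual functional is violated, namely that of $w_{\pi(t)}$, by the point $y_t$. Once $y_t$ enters the basis, $z_t$ becomes a violator. It fills the hole and pushes out another $v_{t'}$. The dual functional of every remaining $w_j$ now involves the new hole, and the search starts again.

**The chain instance.** To obtain the factor $1/\epsilon$, we replace $y_t$ by a chain of about $1/\epsilon$ hidden points, up to a logarithmic factor. Each lies in a random slot and carries a random key that is needed to expose the next one. Appendix F gives the details.

### 3.3 Main Guarantees

Let $c>0$ be a sufficiently small absolute constant and $d_0$ a sufficiently large one.

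**Theorem 3.1.** *For $d\ge d_0$, we have $Q(d,1.05)\ge cd^2$. The bound holds even for sets of size polynomial in $d$.*

**Theorem 3.2.** *For $d\ge d_0$ and $e^{-cd}\le\epsilon\le0.05$,*

$$Q(d,1+\epsilon)\ \ge\ \frac{c\,d^2}{\epsilon\,\log^4(d/\epsilon)} .$$

*In particular, $Q(d,1)\ge2^{\Omega(d)}$.*

Together with the classical upper bound, this gives $Q(d,1+\epsilon)=\widetilde\Theta(d^2/\epsilon)$ throughout the stated range.

**Application to error-tolerant spanners.** Allowing a polynomially small additive error does not help.

**Corollary 3.3.** *For $d\ge d_0$ and $\eta\le1/(200\sqrt{d+1})$, computing a $(1.04,\eta)$-spanner of a subset of the unit ball with probability $1/2$ requires $cd^2$ calls.*

For $\eta$ of order $d^{-1/2}$, the count stated for RobustSpanner would be $O(d\log d)$.

**Large coefficient bounds.** The classical count decreases only logarithmically in $C$. Rechecking fewer dual functionals extends the rate $1/(C-1)$ to large $C$.

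**Proposition 3.4.** *For $1<C\le d^{2/3}$, a deterministic algorithm computes a $C$-spanner with $O(d^2\log d/(C-1))$ calls.*

**Analysis and proof techniques.** Both lower bounds have three steps. We first exclude masks from every spanner. We then show that every spanner contains $\Omega(n)$ hidden points. Finally, we simulate each call by a small number of guesses about where those points are.

## 4 Discussion

For $C\le1.05$, finding a spanner is harder than checking one by a factor of about $d/(C-1)$. A general-purpose routine that works for every $C>1$ therefore cannot substantially improve on the exchange algorithm.

Two cases remain open. The first is larger constants. Our argument needs the points of a slot to be within distance $1/C$ of each other, which limits both the masks and the violations they can hide. The second is convex sets, which arise when mixtures of policies are allowed. Our instances are finite, and their convex hulls may have easily found spanners made of interior points. A subquadratic spanner routine for VoX would have to use the slack in $C=2$, mixtures, or other structure of the MDP.

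## References

- D. Aldous (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*.
- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- I. Bárány and Z. Füredi (1987). Computing the volume is difficult. *Discrete & Computational Geometry*.
- A. Bhaskara, S. Mahabadi and A. Vakilian (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika*.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- V. Dani, T. Hayes and S. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- N. Golowich, A. Moitra and D. Rohatgi (2022). Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*.
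- B. Grimmer and N. Liu (2026). Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.
- M. Gu and S. Eisenstat (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*
- E. Hazan, Z. Karnin and R. Meka (2013). Volumetric spanners: an efficient exploration basis for learning. arXiv:1312.6214.
- D. Knuth (1985). Semi-optimal bases for linear dependencies. *Linear and Multilinear Algebra*.
- Z. Mhammedi, A. Block, D. Foster and A. Rakhlin (2023). Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997.
- O. Plevrakis and E. Hazan (2020). Geometric exploration for online control. arXiv:2010.13178.
- S. Vempala (2026). A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215.
- Y. Zhu, D. Foster, J. Langford and P. Mineiro (2022). Contextual bandits with large action spaces: made practical. arXiv:2207.05836.

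## A Additional Related Work

**Spanners.** Volume-increasing exchanges also appear in numerical linear algebra (Knuth, 1985; Gu and Eisenstat, 1996), where the points are given explicitly. Hazan et al. (2013) and Bhaskara et al. (2023) study spanners with other coefficient norms and more than $d$ points. The tight bounds of the latter concern size rather than oracle calls.

**Oracle lower bounds.** Grimmer and Liu (2026) prove lower bounds for convex minimization with a linear optimization oracle. Vempala (2026) proves a nearly quadratic bound for a different problem and oracle. Two ideas in our chain instance come from earlier work. Hidden improving paths go back to Aldous (1983), and revealing random directions one at a time is standard in optimization lower bounds (e.g., Carmon et al., 2020).

## B Organization of the Appendix

- Appendix C develops the tools shared by both lower bounds.
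- Appendix D proves Proposition 3.4.
- Appendices E and F prove Theorems 3.1 and 3.2.
- Appendix G proves Corollary 3.3.
- Appendix H contains two elementary lemmas.

## C Analysis Tools: Slots and Masks

In both instances, each point has at most $s+1$ nonzero coordinates among the $w_j$, while $\sigma$ has $N>2(s+1)$. Distinct points therefore remain distinct in the quotient.

### C.1 What a Call Can Reveal

Let $T(\theta)$ be the $s+1$ slots with the largest values of $|\theta[i]|$, with ties broken by index.

**Lemma C.1.** *Let $x=\alpha(e_i+q)$ be a point of slot $i$ with $\alpha\le a$. Suppose $|\theta(x)|>|\theta(x')|$ for every plain point and every mask $x'$. Then:*

1. *$i\in T(\theta)$;*
2. *the support of $q$ meets $T(\theta)$;*
3. *$|\theta(q)|>\|\theta\|_\infty/19$.*

**Proof.** Normalize $\|\theta\|_\infty=1$, and let $\tau=\min_{k\in T(\theta)}|\theta[k]|$. Consider the mask with its head on the largest coordinate and its tail on the rest of $T(\theta)$, with matching signs. Its value has magnitude at least $a(1+\tau/2)$.

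If (1) fails, then $|\theta(x)|\le a(\tau+1/2)\le a(1+\tau/2)$. If (2) fails, then $|\theta(x)|\le a(1+\tau/2)$. If (3) fails, then $|\theta(x)|\le a\cdot\frac{20}{19}=1$, which a plain point attains. Each case contradicts the hypothesis. ∎

### C.2 Structural Results for Spanners

Since every $e_i$ is in $\mathcal W$, each dual functional $\theta$ of a $C$-spanner satisfies $\|\theta\|_\infty\le C$.

**Lemma C.2.** *Suppose any two points of the same slot are at $\ell_1$ distance less than $1/C$. Then a $C$-spanner has at most one point in each slot.*

**Proof.** If $b$ and $b'$ share a slot and $\theta$ is dual to $b$, then $1=\theta(b-b')\le C\|b-b'\|_1<1$. ∎

Call a set $G$ of slots *closed* if every point of a slot in $G$, other than a mask, has its tail supported in $G$. Let $\bar\theta$ be the mean of the $s$ largest values of $|\theta[k]|$.

**Lemma C.3.** *In the setting of Lemma C.2, let $\theta$ be dual to the spanner's point $b$ in slot $i$.*

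1. *If $G$ is closed and contains neither $i$ nor the hole, then $|\theta[k]|\le\bar\theta/2$ for all $k\in G$. If the spanner has no masks, then $\theta$ vanishes on $G$.*
2. *Let $\delta\ge0$. If $b$ is a mask and at most $K$ slots satisfy $|\theta[k]|>\max\{\delta,\bar\theta/2\}$, then*
$$a\,(C+KC/s+\delta/2)\ge1 .$$

**Proof.** For the first part, let $M=\max_{k\in G}|\theta[k]|$. The functional vanishes on the spanner's point in slot $k\in G$. Hence $|\theta[k]|=|\theta(q)|$, where $q$ is that point's tail. This is at most $\bar\theta/2$ for a mask, and at most $M/2$ otherwise. Both claims follow.

For the second part, $\bar\theta\le KC/s+\max\{\delta,\bar\theta/2\}$, so $\bar\theta\le2KC/s+\delta$. Now use $1=\theta(b)\le a(C+\bar\theta/2)$. ∎

## D Generic Guarantee for Lazy Exchanges

We first recall the algorithm of Awerbuch and Kleinberg (2008). Note that two calls maximize $|\theta|$ over $\mathcal W$.

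For $i=1,\dots,d$, choose a nonzero functional $\psi_i$ vanishing on $b_1,\dots,b_{i-1}$. Let $b_i$ maximize $|\psi_i|$, and rescale so that $\psi_i(b_i)=1$. The matrix $(\psi_i(b_j))$ has determinant one. For any other basis drawn from $\mathcal W$, the corresponding matrix has entries in $[-1,1]$. By Hadamard's inequality, this *greedy basis* has volume within a factor $d^{d/2}$ of the maximum.

The algorithm then makes exchanges that gain more than a factor $C$, for as long as one exists. There are at most $\frac d2\log_Cd$ of them, and each is found with at most $2d$ calls.

**Proof of Proposition 3.4.** The algorithm above suffices for $C<6$. For $C\ge6$, set $k=\lfloor(C-2)/4\rfloor$ and proceed as follows.

1. Compute the greedy basis.
2. *Sweep* over $j=1,\dots,d$. Maximize the absolute value of the current dual functional of $b_j$, and exchange $b_j$ for the maximizer if the value exceeds 2. Repeat until the set $S$ of positions changed during a sweep has size at most $k$.
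3. Run the classical algorithm with factor 2 in the quotient by $\mathrm{span}\{b_j:j\notin S\}$. Put its output in the positions $S$.

Let $(\theta_i)$ be the final dual functionals. Step 3 gives $\|\theta_i\|_{\mathcal W}\le2$ for $i\in S$. For $j\notin S$, let $\vartheta_j$ be the functional tested at position $j$ in the last sweep. It satisfies $\|\vartheta_j\|_{\mathcal W}\le2$, and it agrees with $\theta_j$ on every $b_{j'}$ with $j'\notin S$. Therefore

$$\theta_j=\vartheta_j-\sum_{i\in S}\vartheta_j(b_i)\,\theta_i,\qquad\text{and so}\qquad\|\theta_j\|_{\mathcal W}\le2+4k\le C .$$

Every sweep but the last doubles the volume more than $k$ times. The number of calls is thus $O(d+d^2\log(d)/k+k^2\log(2k))$. For $C\le d^{2/3}$, this is $O(d^2\log(d)/C)$. ∎

## E Analysis: Proof of Theorem 3.1

Consider the matching instance with $C=1.05$. It has $d^{O(1)}$ points. Two points of the same slot are at $\ell_1$ distance at most $0.95<1/C$, so Lemma C.2 applies. The pairs $\{v_t,w_{\pi(t)}\}$ and the unmatched singletons $\{w_j\}$ partition the slots into closed sets.

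### E.1 Every Spanner Reveals the Matching

**Lemma E.1.** *Every $1.05$-spanner contains $y_t$ or $z_t$ for at least $n-1$ values of $t$.*

**Proof.** Suppose the spanner contains a mask, with dual functional $\theta$. By Lemma C.3(1), at most four slots have $|\theta[k]|>\bar\theta/2$. Lemma C.3(2) then gives $0.95\,(1.05+0.0021)\ge1$, which is false. So the spanner has no masks.

If the lemma fails, some pair $t'$ that does not contain the hole holds both of its plain points. Let $\theta$ be dual to $v_{t'}$. It vanishes on $w_{\pi(t')}$. By Lemma C.3(1), it also vanishes on every other part of the partition, except the one containing the hole.

If the hole is an unmatched $w_j$, then $\theta(\sigma)=0$ gives $\theta(w_j)=-4$, contradicting (1). So the hole lies in a pair $t$. Writing $w=w_{\pi(t)}$, we have

$$\theta(v_t)+\tfrac14\theta(w)=-1 .$$

The spanner has exactly one point in this pair, and $\theta$ vanishes on it. Three of the four possibilities contradict (1) directly.

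| Point in pair $t$ | $(\theta(v_t),\theta(w))$ | Violation |
|---|---|---|
| $v_t$ | $(0,-4)$ | $\theta(w)=-4$ |
| $z_t$ | $(-2,4)$ | $\theta(w)=4$ |
| $y_t$ | $(-8/9,-4/9)$ | $\theta(z_t)=-19/18<-1.05$ |

The remaining possibility is the plain point $w$. Its dual functional $\theta'$ vanishes outside pair $t$, so $\theta'(\sigma)=0$ gives $\theta'(v_t)=-1/4$. Then $\theta'(y_t)=0.95\cdot\frac98>1.05$, again a contradiction. ∎

### E.2 Concluding the Proof of Theorem 3.1

A *probe* is a question of the form "is $\pi(t)=j$?". By Lemma C.1, a call $\theta$ can return $\pm y_t$ or $\pm z_t$ only if both $v_t$ and $w_{\pi(t)}$ lie in $T(\theta)$. We can therefore simulate the call exactly with at most $(s+1)^2$ probes.

Take an algorithm that makes $q$ calls, and simulate it. Whenever an output vector has the form of a hidden point for some pair $(t,j)$, make the corresponding probe as well. This uses at most $P=(s+1)^2q+d$ probes in total. By Lemma E.1, with probability at least $1/2$ the probes find $n-1$ values of $\pi$.

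Given the other values of $\pi$, each $\pi(t)$ is uniform on $N-n+1\ge n$ possibilities. Lemma H.1 gives $(n-1)/2\le2P/n$. Hence $q=\Omega(d^2)$. ∎

## F Analysis: Proof of Theorem 3.2

### F.1 The Chain Instance

Set $C=1+\epsilon$ and $m=\lceil10^7\log(d/\epsilon)\rceil$. By the choice of $c$ and $d_0$, we have $d\ge1000m$. If $m\epsilon>10^{-4}$, the claimed bound follows from Theorem 3.1. So assume $m\epsilon\le10^{-4}$, which in particular gives $C\le1.01$. Define

$$s=200m,\qquad n=\Big\lfloor\frac d{6m}\Big\rfloor,\qquad\gamma=2m\epsilon,\qquad\Delta=100\gamma,\qquad L=\Big\lfloor\frac{0.03}\Delta\Big\rfloor .$$

Then $\gamma\le2\cdot10^{-4}$, $\Delta\le0.02$, and $1\le L=\Theta(1/(m\epsilon))$. For $0\le\ell<L$, put

$$g_\ell=0.06+\ell\Delta\in[0.06,0.09],\qquad\alpha_\ell=\frac{1+g_\ell}{1+2g_\ell}\in[0.9,a].$$

**Slots.** For each $t\in[n]$, *block* $t$ consists of a slot $v_t$ and two *registers*, $(r_{t,0,p})_{p\in[m]}$ and $(r_{t,1,p})_{p\in[m]}$. The remaining $N\ge d/2+1$ slots are $w_1,\dots,w_N$. Set

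$$\sigma=\sum_tv_t+\frac12\sum_jw_j .$$

**Public points.** Besides plain points and masks, each register slot $r$ of block $t$ has the two points $r\pm\frac25v_t$.

**Hidden points.** Draw independent uniform sign vectors $\xi_{t,\ell}\in\{\pm1\}^m$ for $\ell\in[L]$. Define the *keys*

$$u_{t,0}=\tfrac25v_t,\qquad u_{t,\ell}=\frac1m\sum_p\xi_{t,\ell}[p]\;r_{t,\,\ell\bmod2,\,p}\quad(\ell\ge1).$$

For $0\le\ell<L$, independently draw a position $j(t,\ell)$, uniform among the indices in $[N]$ that have the parity of $\ell$. The hidden points are

$$y_{t,\ell}=\alpha_\ell\big(w_{j(t,\ell)}-5g_\ell\,u_{t,\ell}-5\gamma\,u_{t,\ell+1}\big),\qquad z_t=a\big(v_t+\tfrac12u_{t,L}\big).$$

Since $5g_\ell+5\gamma\le1/2$, all tails have $\ell_1$ norm at most $1/2$. Each block is closed. Two points of the same slot are at $\ell_1$ distance at most $0.975<1/C$, so Lemma C.2 applies.

Call the instance *incoherent* if $|\langle\xi_{t,\ell},\xi_{t,\ell'}\rangle|\le m/800$ for all $t$ and all $\ell\ne\ell'$. By Hoeffding's inequality and a union bound, this holds with probability at least $0.99$.

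### F.2 Every Spanner Reaches the End of the Chains

In this subsection the instance is incoherent.

**Lemma F.1.** *No $C$-spanner contains a mask.*

**Proof.** Let $\theta$ be dual to a mask in slot $i$. Call a slot *large* if $|\theta[k]|>\max\{C/40,\bar\theta/2\}$. Call a block *exceptional* if it contains $i$ or the hole. There are at most two exceptional blocks. By Lemma C.3(1), $|\theta[k]|\le\bar\theta/2$ on all other blocks.

Consider a slot $w_j$ other than $i$ and the hole. It is not large if it holds a plain point or a mask. If it holds $y_{t,\ell}$, then

$$|\theta(w_j)|\le\tfrac12\max\{|\theta(u_{t,\ell})|,|\theta(u_{t,\ell+1})|\}.$$

So it can be large only if block $t$ is exceptional and one of these two keys satisfies $|\theta(u)|>C/20$. By Lemma H.2, each register has at most 800 such keys. Counting $u_{t,0}$, each block has at most 1601. Each key occurs in at most two points $y_{t,\ell}$.

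The number of large slots is therefore at most $2+2(2m+1)+4\cdot1601\le5m$. Lemma C.3(2) gives $0.95\,C\,(1+\frac1{40}+\frac1{80})\ge1$, which is false for $C\le1.01$. ∎

**Lemma F.2.** *Every $C$-spanner contains $z_t$ for at least $n-1$ values of $t$.*

**Proof.** Suppose not. By Lemma F.1, some block $t'$ that does not contain the hole holds the plain point $v_{t'}$. Let $\theta$ be dual to $v_{t'}$.

*Step 1: the hole is a slot $v_t$.* Suppose the spanner contains $y_{t,\ell}$, where block $t$ does not contain the hole. By Lemma C.3(1), its dual functional vanishes on block $t$. That functional then equals $1/\alpha_\ell>C$ on $w_{j(t,\ell)}$, which is impossible. So every point $y_{t,\ell}$ in the spanner has the hole in its block $t$.

If the hole is some $w_j$, there are no such points. Then $\theta(\sigma)=0$ gives $\theta(w_j)=-2$, contradicting (1).

Suppose the hole is a register slot of block $t$. Let $\vartheta$ be dual to any spanner point whose slot is outside block $t$. It has magnitude at most $\frac25|\vartheta(v_t)|$ on each occupied register slot of the block, and at most $C$ on the hole. Hence

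$$|\vartheta(u_{t,\ell})|\le\tfrac25|\vartheta(v_t)|+C/m\ \text{ for all }\ell,\qquad|\vartheta(v_t)|\le\tfrac12|\vartheta(u_{t,L})| .$$

It follows that $|\vartheta(v_t)|\le C/m$ and $|\vartheta(u_{t,\ell})|\le2C/m$. If $\vartheta$ were dual to some $y_{t,\ell}$, we would get $1\le a(C+C/m)<1$. So all slots $w_j$ hold plain points. Taking $\vartheta=\theta$ now gives $0=\theta(\sigma)\ge1-C/m$, a contradiction.

Thus the hole is $v_t$ for some $t$. From here on we drop the index $t$ from keys and from the points $y_{t,\ell}$.

*Step 2: a formula for the volume.* Each register slot $r$ of block $t$ holds $r-\frac25\lambda_rv_t$ for some $\lambda_r\in\{-1,0,1\}$. Let $S$ be the set of levels $\ell$ for which $y_\ell$ is in the spanner. Put $c_0=1$, and define

$$c_\ell=\frac1m\sum_p\xi_\ell[p]\,\lambda_{r_{t,\ell\bmod2,p}}\ \ (\ell\ge1),\qquad G_\ell=g_\ell c_\ell+\gamma c_{\ell+1},\qquad D=1+\sum_{\ell\in S}G_\ell .$$

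Modulo the register points, $u_\ell\equiv\frac25c_\ell v_t$. Modulo $y_\ell$ as well, $w_{j(t,\ell)}\equiv2G_\ell v_t$. This has two consequences.

First, $0=\theta(\sigma)=1+D\,\theta(v_t)$. Hence

$$\theta(v_t)=-1/D\qquad\text{and}\qquad|D|\ge1/C . \tag{2}$$

Second, the volume is proportional to the absolute determinant, in $\mathbb R^I$, of the spanner's points together with $\sigma$. The points of every other block span that block's coordinates, by diagonal dominance. So column operations replace $\sigma$ by $Dv_t$. The resulting matrix is block triangular, and the volume is proportional to

$$V=|D|\prod_{\ell\in S}\alpha_\ell ,$$

with a factor that depends only on the other blocks.

The same formula applies after any of the following exchanges:

- changing one $\lambda_r$;
- replacing some $y_\ell$ by the plain point of its slot;
- replacing a plain point $w_{j(t,\ell)}$ by $y_\ell$.

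By (1), none of these multiplies $V$ by more than $1+\epsilon$.

*Step 3: the registers match the keys.* Removing $\ell\in S$ shows that $|D-G_\ell|\le C\alpha_\ell|D|$. With (2), this gives

$$g_\ell|c_\ell|+\gamma\ \ge\ |G_\ell|\ \ge\ \frac1C-\alpha_\ell\ \ge\ \frac{g_\ell}{1+2g_\ell}-\epsilon .$$

Hence $|c_\ell|\ge0.8$. By Lemma H.2, $S$ contains at most one positive level of each parity. So $|S|\le3$ and $D\in[0.7,1.3]$, and $D$ stays positive after any of the exchanges above.

Let $\ell\in S$ be positive. The quantity $D$ is affine in $\lambda$. For the $p$th slot $r$ of the register of $u_\ell$, the coefficient of $\lambda_r$ has sign $\xi_\ell[p]$ and magnitude at least $(g_\ell-2\gamma)/m\ge\gamma/m=2\epsilon$. If $\lambda_r\ne\xi_\ell[p]$, correcting it increases $D$ by at least $2\epsilon>\epsilon D$, which is not allowed. Therefore

$$c_\ell=1\quad\text{for all }\ell\in S .$$

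If $S=\{\ell\}$, the coefficients on the register of $u_{\ell+1}$ are exactly $\gamma\xi_{\ell+1}[p]/m$. The same argument then gives $c_{\ell+1}=1$.

*Step 4: only the last level is stable.* Consider inserting a level $\ell$ with $c_\ell=1$ into a configuration with $D=1+\Gamma$, where $\Gamma\ge0$. Write $g=g_\ell$, so that $|G_\ell-g|\le\gamma$. The insertion multiplies $V$ by

$$\rho=\frac{1+G_\ell/(1+\Gamma)}{1+g/(1+g)} .$$

If $\Gamma\le g-\Delta+\gamma$, then $G_\ell/(1+\Gamma)$ exceeds $g/(1+g)$ by at least

$$\frac{g\Delta-\gamma(1+2g)}{(1+g)(1+g+\Delta)}\ge3\gamma .$$

If $\Gamma\ge g+\Delta-\gamma$, it falls short of $g/(1+g)$ by at least the same amount. Since $1+g/(1+g)\le1.1$, we get $\rho\ge1+2\gamma>C$ in the first case and $1/\rho\ge1+2\gamma>C$ in the second.

We now examine the possibilities for $S$.

- If $|S|\ge2$, let $\ell=\min S$. The other levels contribute $\Gamma\ge g_\ell+\Delta-\gamma$. So removing $\ell$ gains more than a factor $C$.
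- If $S=\varnothing$, then $\Gamma=0$. So inserting level 0 gains more than a factor $C$.
- If $S=\{\ell\}$ with $\ell\le L-2$, then $c_{\ell+1}=1$ and $\Gamma=g_{\ell+1}-\Delta+\gamma$. By parity, the slot $w_{j(t,\ell+1)}$ holds a plain point. So inserting level $\ell+1$ gains more than a factor $C$.

Thus $S=\{L-1\}$, which gives $c_L=1$ and $D\le1.1$. But then (2) yields

$$|\theta(z_t)|=\frac{a\,(1+1/5)}{D}\ge\frac{1.14}{1.1}>C ,$$

contradicting (1). ∎

### F.3 Concluding the Proof of Theorem 3.2

Take an algorithm that makes $q$ calls and succeeds with probability at least $1/2$. We may assume $q\le d^2/\epsilon$.

We run it against a simulated oracle that keeps a counter $\ell_t$ for each block, initially zero. The points $y_{t,\ell}$ with $\ell<\ell_t$ are *released*, and so is $z_t$ once $\ell_t=L$. On a call $\theta$, the simulator does the following.

1. For every block $t$ that meets $T(\theta)$ and has $\ell_t<L$, it probes "is $j(t,\ell_t)=j$?" for each $w_j\in T(\theta)$. If one of these probes succeeds, it then increases $\ell_t$ by one.
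2. It answers with the best among the public and released points and their negatives.

Each call costs at most $(s+1)^2$ probes.

The simulated answer differs from the true one only if an unreleased point strictly beats all public points. Let $\ell_t$ denote the counters before the call. If $y_{t,\ell_t}$ beats all public points, then Lemma C.1(1–2) shows that step 1 releases it.

Every other unreleased point has a tail made of keys $u_{t,\ell}$ with $\ell>\ell_t$, with total weight at most $1/2$. If such a point beats all public points, Lemma C.1(3) shows that one of these keys satisfies $|\theta(u_{t,\ell})|>\|\theta\|_\infty/10$. The simulation has not yet read these keys, so they are uniform given its history. By Hoeffding's inequality and a union bound, the simulated and true runs coincide except with probability $2qnL\,e^{-m/200}\le0.01$.

Likewise, the simulated run outputs an unreleased $\pm z_t$ with probability at most $2dn\,2^{-m}\le0.01$.

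Combining these bounds with incoherence and Lemma F.2, with probability at least $1/4$ the simulator releases $n-1$ of the points $z_t$. On that event, its probes have found $(n-1)L$ of the positions $j(t,\ell)$. The positions are independent of each other and of the keys, and each is uniform on at least $d/4$ values. Lemma H.1 gives

$$\frac{(n-1)L}4\le\frac{8(s+1)^2q}d,\qquad\text{and so}\qquad q=\Omega\Big(\frac{d^2}{\epsilon m^4}\Big).$$

Finally, a 1-spanner is also a $(1+\epsilon)$-spanner. Taking $\epsilon=e^{-cd}$ gives $Q(d,1)\ge2^{\Omega(d)}$. ∎

## G Application to Error-Tolerant Spanners

**Proof of Corollary 3.3.** Project the matching instance orthogonally onto $\sigma^\perp$, and scale it by $2/3$. The result lies in the unit ball. Because of the plain points, every functional satisfies $\|\theta\|_{\mathcal W}\ge r\|\theta\|_2$, where $r=2/(3\sqrt{d+1})$.

If $b_1,\dots,b_d$ is a $(1.04,\eta)$-spanner, then every $\theta$ satisfies

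$$\|\theta\|_{\mathcal W}\le1.04\sum_i|\theta(b_i)|+\frac\eta r\|\theta\|_{\mathcal W},\qquad\text{where }\frac\eta r\le0.0075 .$$

So the $b_i$ form a basis, and their dual functionals have norm at most $1.04/0.9925<1.05$. They are therefore a $1.05$-spanner, and the proof of Theorem 3.1 applies. ∎

## H Helper Lemmas

**Lemma H.1.** *Let $X_1,\dots,X_k$ be random variables such that each, conditionally on the others, is uniform on a set of size at least $R$. An algorithm with independent internal randomness makes at most $P$ adaptive probes "is $X_i=x$?". Then the expected number of variables that receive a successful probe is at most $2P/R$.*

**Proof.** Fix $i$. Condition on the other variables and on the internal randomness, and let $R'\ge R$ be the size of the support of $X_i$. Until $X_i$ is found, the values tried for it follow a fixed list. Suppose this list contains $\ell\le R'$ distinct values from the support.

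Then $X_i$ is found with probability $\ell/R'$. The expected number of probes to it is at least $\sum_{r=0}^{\ell-1}(1-r/R')\ge\ell/2$. So the probability of finding $X_i$ is at most $2/R$ times the expected number of probes to it. Take expectations and sum over $i$. ∎

**Lemma H.2.** *Let $\xi_1,\dots,\xi_r\in\{\pm1\}^m$ have pairwise inner products at most $m/800$ in absolute value. If $x\in[-1,1]^m$ satisfies $|\langle x,\xi_i\rangle|\ge\beta m$ for all $i$, then $\beta^2\le1/r+1/800$. In particular, $r\le800$ when $\beta=1/20$, and $r=1$ when $\beta=0.8$.*

**Proof.** Choose signs so that $\langle x,\sum_i\pm\xi_i\rangle\ge r\beta m$. By Cauchy–Schwarz, $r^2\beta^2m^2\le m\,(rm+r^2m/800)$. Divide by $r^2m^2$. ∎
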